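\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Stability Proof for the Generalized Complementary Attitude Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The explicit complementary filter of Mahony, Hamel, and Pflimlin \cite{Mahony} is widely used to estimate attitude and gyro bias from inexpensive sensors. Jensen \cite{Jensen} extended it to time-varying matrix gains, which brings certain forms of the multiplicative extended Kalman filter (MEKF) within the same stability theory. His analysis uses three auxiliary functions, a bound on the second derivative of one of them, linearizations about four equilibria, and a Schur complement.

Later work treats parts of the problem in other ways. Khosravian \emph{et al.} \cite{Khosravian} obtain local results on Lie groups with a constant integral gain. Lefeber \emph{et al.} \cite{Lefeber} give a brief argument for constant scalar gains and bounded angular acceleration. They invoke a Matrosov theorem, refer elsewhere for the details of exponential stability, and do not separately estimate the set of initial conditions for which the filter fails.

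This note gives a self-contained proof for time-varying matrix gains. It assumes a bounded angular velocity, bounded and uniformly positive-definite gains, a nondecreasing integral gain, and a measurement matrix with distinct eigenvalues. Under these conditions the noise-free filter is locally exponentially stable and converges from an open set of full measure. Jensen's bounds on the derivatives of the gains are not needed.

One clause of the original statement must be corrected. The text of \cite{Jensen} announces almost global stability, and that is what is proved here. Its Theorem~1, however, gives the domain of attraction as the whole state space minus three points. Theorem~\ref{thm:sharp} below shows that this literal clause is false for every admissible choice of gains.

The proof rests on one inequality for one function. Along a trajectory, the inequality gives convergence. Near the desired equilibrium, it gives exponential stability. Applied to the \emph{difference} of two trajectories, it shows that the other equilibria attract only a null set. No linearized system, Matrosov theorem, or stable manifold theorem is used.

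The ingredients have precedents. Adding a small cross term to an energy is classical \cite{Koditschek}, and it is used for attitude observers, away from the undesired equilibria, in \cite{Berkane,Yaqubi}. Here the cross term is chosen to work at all four equilibria. Monotone functions of pairs of trajectories are the cone conditions of hyperbolic dynamics \cite{Lewowicz,Zgliczynski}. Here the Lyapunov function itself supplies one. Pulling a local null set back along the flow is the standard last step in proofs of saddle avoidance; see \cite{Musat} for a recent non-autonomous treatment in discrete time.

\section{Attitude and Measurement Model}

Let $C(t)\in SO(3)$, $t\ge0$, map body coordinates to inertial coordinates, and let $\omega(t)$ be the angular velocity in the body frame. A gyro reports $\omega$ with a constant bias $b$. Other sensors report the body coordinates of finitely many fixed inertial unit vectors $a_n$. As in the stability theorem of \cite{Jensen}, there is no noise, so
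\begin{equation}
\dot C=C\omega_\times,\qquad \check\omega=\omega+b,\qquad \check v_n=C^Ta_n .
\end{equation}
Constant weights $k_n>0$ define the positive semi-definite measurement matrix
\[
M=\sum_n k_n a_na_n^T .
\]
The Appendix lists the notation and the vector identities used below.

\section{Stability of the Generalized Filter}

The filter of \cite{Jensen}, with matrix gains $K_P(t)$ and $K_I(t)$, is
\begin{equation}
\begin{gathered}
\dot{\hat C}=\hat C\,(\check\omega-\hat b+K_P\omega_{\rm err})_\times,\qquad
\dot{\hat b}=-K_I\omega_{\rm err},\\
\omega_{\rm err}=\sum_n k_n\,\check v_n\times\hat C^Ta_n .
\end{gathered}
\end{equation}
Define the errors $R=C\hat C^T$ and $\tb=b-\hat b$, and put
\[
g(R)=\sum_n k_n\,a_n\times Ra_n .
\]
Then $\omega_{\rm err}=C^Tg$, and the errors obey
\begin{equation}\label{eq:err}
\dot R=w_\times R,\qquad w=-C(\tb+K_PC^Tg),\qquad \dot{\tb}=K_IC^Tg .
\end{equation}
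These are Jensen's error dynamics with the attitude error written in the inertial frame. His body-frame error is $\tilde C=C^TRC$. Conjugation preserves both volume and distance on $SO(3)$, so the conclusions below apply equally to $(\tilde C,\tb)$.

Suppose that $M$ has distinct eigenvalues $\lambda_1>\lambda_2>\lambda_3\ge0$, with orthonormal eigenvectors $u_1,u_2,u_3$. Let $R_0=I$, and for $i=1,2,3$ let $R_i$ be the half-turn about $u_i$. The size of the attitude error is measured by
\[
\Phi(R)=\sum_n k_n(1-a_n^TRa_n)\ge0 .
\]
If $\dot R=w_\times R$, then $\dot\Phi=g^Tw$. For a unit vector $u$, Rodrigues' formula gives
\begin{equation}\label{eq:rod}
\Phi(e^{\theta u_\times})=(1-\cos\theta)(\tr M-u^TMu),
\end{equation}
and the last factor is at least $\lambda_2+\lambda_3>0$.

The following facts about $g$ are known \cite{Mahony,Lefeber}, but a proof is included. The symbol $\asymp$ means that each side is at most a constant multiple of the other.

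\begin{lem}\label{lem:zeros}
If $M$ has distinct eigenvalues, the zeros of $g$ are exactly $R_0,\dots,R_3$, and $|g(e^{x_\times}R_i)|\asymp|x|$ for small $x\in\mathbb R^3$. Any smooth function on $SO(3)$ that vanishes at these four points is bounded in norm by a constant multiple of $|g|$.
\end{lem}

\begin{proof}
Since $g_\times=RM-MR^T$, we have $g=0$ exactly when $RM$ is symmetric. In that case
\[
RM^2R^T=(RM)(RM)^T=(RM)^T(RM)=M^2 .
\]
Thus $R$ commutes with $M^2$, whose eigenvalues are distinct, and so $R$ is diagonal in the basis $u_1,u_2,u_3$. The diagonal rotations are $R_0,\dots,R_3$, and each of them makes $RM$ symmetric.

The derivative of $g(e^{x_\times}R_i)$ at $x=0$ is the map
\[
x\mapsto\sum_n k_n\,a_n\times(x\times R_ia_n)=\big(\tr(R_iM)I-R_iM\big)x .
\]
Its eigenvalues have the form $\pm\lambda_j\pm\lambda_k$ with $j\ne k$, so it is invertible. This gives $|g|\asymp|x|$, and hence the last claim near each $R_i$. Outside these neighborhoods, $|g|$ has a positive minimum by compactness.
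\end{proof}

\begin{thm}[Almost global and local exponential stability]\label{thm:main}
Suppose that $M$ has distinct eigenvalues and that $\omega$ is bounded and measurable. Let $K_P$ be continuous and $K_I$ continuously differentiable, both symmetric, and suppose that for some $\kappa>0$ and all $t\ge0$,
\[
\kappa I\le K_P\le\kappa^{-1}I,\qquad \kappa I\le K_I\le\kappa^{-1}I,\qquad \dot K_I\ge0 .
\]
Then the error dynamics \eqref{eq:err} have the following properties.
\begin{enumerate}
\item[(a)] Every solution converges to one of the four equilibria $(R_i,0)$.
\item[(b)] The equilibrium $(I,0)$ is locally exponentially stable, uniformly in the initial time.
\item[(c)] For each initial time, the domain of attraction of $(I,0)$ is open and its complement in $SO(3)\times\mathbb R^3$ has measure zero. The other three equilibria are unstable.
\end{enumerate}
\end{thm}

\begin{proof}
The right side of \eqref{eq:err} is continuous in $t$ and smooth in the state. Since $SO(3)$ is compact and $\dot{\tb}$ is bounded, every solution extends to all $t\ge0$. The flow between any two times is therefore a diffeomorphism. All constants below are independent of $t$. If $\omega$ is discontinuous, the differential inequalities hold for almost every $t$, which suffices because they are only integrated.

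\medskip\noindent\emph{The inequality.}
Start from the energy used in \cite{Jensen},
\[
V=\Phi(R)+\tfrac12\tb^TK_I^{-1}\tb .
\]
Because $\dot K_I\ge0$, the matrix $K_I^{-1}$ is nonincreasing. Hence
\begin{equation}\label{eq:V}
\dot V\le g^Tw+\tb^TC^Tg=-g^TCK_PC^Tg\le-\kappa|g|^2 .
\end{equation}

Using cutoff functions, choose a smooth map $p:SO(3)\to\mathbb R^3$ such that
\[
p(e^{x_\times}R_i)=x\qquad\text{for small $x$ and } i=0,1,2,3 .
\]
For $\eps>0$, set
\[
W=V+\eps\,p(R)^TC\tb .
\]
We have $\dot p=J(R)w$, where $J$ is a smooth matrix function with $J(R_i)=I$. By Lemma~\ref{lem:zeros}, both $p$ and $J-I$ are $O(|g|)$ on all of $SO(3)$. Fix $\beta>0$. Wherever $|\tb|\le\beta$,
\[
\dot p=-C\tb-(J-I)C\tb-JCK_PC^Tg=-C\tb+O(|g|).
\]
Consequently, for a constant $L=L(\beta)$,
\begin{align*}
\frac{d}{dt}\big(p^TC\tb\big)
&=\dot p^TC\tb+p^TC\big(\omega\times\tb+K_IC^Tg\big)\\
&\le-|\tb|^2+L|g|\big(|\tb|+|g|\big)\\
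&\le-\tfrac12|\tb|^2+\big(L+\tfrac12L^2\big)|g|^2 .
\end{align*}
Together with \eqref{eq:V}, this shows that for $0<\eps\le2\kappa/(1+L)^2$,
\begin{equation}\label{eq:key}
\dot W\le-\frac{\eps}{2}\big(|g|^2+|\tb|^2\big)\qquad\text{wherever }|\tb|\le\beta .
\end{equation}

\medskip\noindent\emph{Part (a).}
Along a solution, $V$ is nonincreasing and $V\ge\frac\kappa2|\tb|^2$, so $|\tb|$ has a bound $\beta$. Use \eqref{eq:key} with this $\beta$. Since $W$ is bounded below along the solution, $\rho=|g|^2+|\tb|^2$ is integrable. By \eqref{eq:err}, $\dot\rho=O(\rho)$, so $\dot\rho$ is integrable too. Thus $\rho$ has a limit, which must be zero. The continuous curve $R(t)$ then approaches the finite zero set of $g$, and so converges to one $R_i$.

\medskip\noindent\emph{Part (b).}
From now on take $\beta=1$. Near $(R_i,0)$, use the coordinates $z=(x,\tb)\in\mathbb R^6$, where $R=e^{x_\times}R_i$, and write \eqref{eq:err} as $\dot z=f(t,z)$. On a small ball $|z|\le r_0\le1$ we have $p=x$. There Lemma~\ref{lem:zeros} turns \eqref{eq:key} into
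\begin{equation}\label{eq:loc}
\partial_tW(t,z)+\nabla W(t,z)^Tf(t,z)\le-c|z|^2,
\end{equation}
where $c>0$ depends on $\eps$.

For $i=0$, equation \eqref{eq:rod} gives $V\asymp|z|^2$, while $|W-V|\le\eps|z|^2$. Fix $\eps$ small enough that $c_1|z|^2\le W\le c_2|z|^2$ on this ball, with $c_1>0$. By \eqref{eq:loc}, a solution with $|z(t_0)|<r_0\sqrt{c_1/c_2}$ stays in the ball and satisfies
\[
|z(t)|^2\le\frac{c_2}{c_1}\,e^{-c(t-t_0)/c_2}\,|z(t_0)|^2 .
\]

\medskip\noindent\emph{Part (c).}
Fix $i\in\{1,2,3\}$ and use the coordinates about $(R_i,0)$. Since $g(R_i)=0$,
\[
f(t,0)=0,\qquad \nabla W(t,0)=0,\qquad W(t,0)=\Phi(R_i).
\]
Time enters $f$ and $W$ only through the bounded matrices $C$, $K_P$, $K_I$, and $K_I^{-1}$, so their second derivatives in $z$ are uniformly bounded on $|z|\le r_0$. Hence, for some $B>0$, on that ball
\[
|\nabla W(t,z)|\le B|z|,\qquad \|Df(t,z)-Df(t,z')\|\le B|z-z'| .
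\]

Put $r=\min(r_0/2,\,c/B^2)$. For an integer $N\ge0$, let $S_N$ be the set of states at time $N$ whose solutions stay in $|z|\le r$ for all $t\ge N$. This set is closed, and by (a) these solutions tend to $z=0$.

Let $z(t)$ and $z(t)+\delta(t)$ be two such solutions. Their difference satisfies $|\delta|\le r_0$ and nearly solves the same equation:
\[
\dot\delta=f(t,\delta)+\eta,\qquad
\eta=\int_0^1\big[Df(t,z+s\delta)-Df(t,s\delta)\big]\delta\,ds .
\]
Here $|\eta|\le Br|\delta|$. Applying \eqref{eq:loc} at the point $\delta$ gives
\[
\frac{d}{dt}W(t,\delta(t))\le-c|\delta|^2+B^2r|\delta|^2\le0 .
\]
Since $\delta(t)\to0$, we have $W(t,\delta(t))\to\Phi(R_i)$. Therefore
\[
W(N,\delta(N))\ge\Phi(R_i).
\]
On the other hand, for $0<|s|\le r_0$, equation \eqref{eq:rod} gives
\[
W\big(N,(su_i,0)\big)=\Phi\big(e^{(\pi+s)(u_i)_\times}\big)<\Phi(R_i).
\]
So two points of $S_N$ never differ by a nonzero multiple of $(u_i,0)$. Each line in that direction meets $S_N$ at most once, and $S_N$ has measure zero by Fubini's theorem.

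A solution that starts at time $t_0$ and converges to $(R_i,0)$ lies in $S_N$ at some integer time $N\ge t_0$. Its initial state thus belongs to a countable union of diffeomorphic images of null sets. By (a), almost every initial state is therefore attracted to $(I,0)$. The set of such states is open, by (b) and continuous dependence on initial conditions. Having full measure, it meets every neighborhood of $(R_i,0)$, so that equilibrium is unstable.
\end{proof}

The same proof covers the filter without bias. Delete $\tb$ from the state and take $W=\Phi$, so that \eqref{eq:V} already serves as \eqref{eq:key}. The conclusions thus apply to the deterministic bias-free and constant-gain MEKFs considered in \cite{Jensen}, whenever their gains, $M$, and $\omega$ satisfy the hypotheses above.

It remains to justify the correction mentioned in the Introduction. The domain of attraction printed in \cite{Jensen} contains every state with $\tb\ne0$. The next result excludes this by the familiar topological obstruction on $SO(3)$ \cite{Bhat}. It plays no part in the proof of Theorem~\ref{thm:main}.

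\begin{thm}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, for every initial time $t_0$ and every initial bias error $\tb_0$, there is an initial attitude error from which the solution does not converge to $(I,0)$.
\end{thm}

\begin{proof}
Suppose that all of $SO(3)\times\{\tb_0\}$ is attracted to $(I,0)$. Let $\mathcal B$ be the set of rotations through an angle less than $\pi$, which is homeomorphic to an open ball. By (b), there is an open neighborhood of $(I,0)$ such that a solution entering it, at any time, has $R\in\mathcal B$ from then on. Continuous dependence and compactness give a single time $T$ at which $R(T)\in\mathcal B$ for every initial attitude. The maps $R(t_0)\mapsto R(t)$, $t_0\le t\le T$, then deform the identity of $SO(3)$ to a map into $\mathcal B$. This would make $SO(3)$ contractible, but it is not even simply connected.
\end{proof}

\section{Conclusions}

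Under the hypotheses of Theorem~\ref{thm:main}, which are weaker than Jensen's, the single inequality \eqref{eq:key} yields both almost global and local exponential stability of the generalized filter. The proportional gain and the angular velocity are never differentiated, and only the sign of $\dot K_I$ matters. The initial conditions from which the filter fails form a closed set of measure zero. This set cannot be reduced to the three unstable equilibria, since it contains a point for every initial bias error.

\section*{Appendix}

The filter notation follows \cite{Jensen}. Table~\ref{tbl} relates the other symbols to that paper, where the superscript $\mathcal I$ marks inertial coordinates.

\begin{table}[h]
\centering
\caption{Correspondence of notation}\label{tbl}
\begin{tabular}{lll}
\hline
Here & In \cite{Jensen} & Meaning\\
\hline
$a_n$ & $v_n^{\mathcal I}$ & Reference direction\\
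$M$ & $M^{\mathcal I}$ & Measurement matrix\\
$R$ & $\tilde C^{\mathcal I}$ & Attitude error\\
$R_i$ & $\tilde C_{*i}^{\mathcal I}$ & Equilibrium attitude error\\
$g$ & $\omega_{\rm err}^{\mathcal I}$ & Innovation\\
$V$ & $v$ & Energy\\
\hline
\end{tabular}
\end{table}

The matrix $x_\times$ is defined by $x_\times y=x\times y$. The operators $\nabla$ and $D$ act on the state variable only. For $x,y,a\in\mathbb R^3$, $Q\in SO(3)$, and $|u|=1$, the identities used are
\begin{align*}
(x\times y)_\times&=yx^T-xy^T,\\
Qx_\times Q^T&=(Qx)_\times,\\
a\times(x\times y)&=(a^Ty)x-(a^Tx)y,\\
e^{\theta u_\times}&=\cos\theta\,I+\sin\theta\,u_\times+(1-\cos\theta)uu^T .
\end{align*}

\end{document}
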